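# How many normal sub-Riemannian extremals have to be locally minimizing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal extremals of a sub-Riemannian metric of class $C^{1,1}$ are locally minimizing. We show that in Hölder classes below $C^{1,1}$ this can fail for all but countably many of them. Consider a distribution of step $s$ locally modelled on the space of jets of curves. This covers Riemannian manifolds ($s=1$), contact 3-manifolds ($s=2$) and Engel manifolds ($s=3$). For $\alpha<1-\frac1{2s}$, every smooth complete metric has a $C^{1,\alpha}$-small conformal perturbation for which countably many curves contain all minimizing geodesics without abnormal sub-arcs, apart from their end-points. Every $\alpha<1$ is reached by taking $s$ large. For a generic perturbation in the same range, normal extremals are determined by their initial covectors, and almost none of them has a minimizing sub-arc.

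**Keywords:** sub-Riemannian geometry, normal extremal, local optimality, Hölder metric, confluence of geodesics

**MSC 2020:** 53C17, 53C22, 49K15

## 1 Introduction

**Motivations.** Jóźwikowski and Respondek [JR] gave a direct proof that normal sub-Riemannian (*SR*) extremals are locally minimizing. They join an extremal to a competitor by a homotopy of controls, show that the end-point starts moving backward, and check that it cannot return. The last step [JR, Lemma 3.4] uses a Lipschitz constant for the first derivatives of an orthonormal frame, and no step uses more. The argument therefore concerns metrics of class $C^{1,1}$. Normal extremals, however, make sense for every $C^1$ metric. This suggests the question:

$$\text{How many normal extremals remain locally minimizing if the metric is only } C^{1,\alpha}?\tag{Q}$$

Individual failures are known. Hartman and Wintner [HW] found Riemannian $C^{1,\alpha}$ metrics with a geodesic that is nowhere minimizing (see also [SS]). Di Marco and Somma [DS] recently built a metric on the plane, of class $C^{1,\alpha}$ for all $\alpha<1$, in which every ball centred at the origin has diameter less than twice its radius. In particular, the origin is not an inner point of any minimizer. These metrics are smooth off a line or a point, so almost all their geodesics behave classically.

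We show that the answer to (Q) can be *countably many*, which is the least possible. Our setting is that of distributions of jet type and step $s$, with

$$\alpha<\alpha_s:=1-\frac1{2s}.$$

We construct $C^{1,\alpha}$ metrics for which all minimizers without abnormal sub-arcs run, except for their end-points, along one countable family of geodesics (Theorem 2.2 and Corollary 2.3). Since $\alpha_s\to1$, no Hölder exponent below 1 rescues even an almost-everywhere version of the theorem of [JR] in all dimensions (Theorem 2.4). For $s\le2$ the diameter defect of [DS] occurs at every point outside countably many curves, though only for $\alpha<\alpha_s$. For $s\geq3$ the abnormal extremals stay locally minimizing, so the usual roles of the two classes are reversed. We do not prove that $\alpha_s$ is optimal for a fixed $s$.

Such concentration of geodesics is known in random metric spaces: the Brownian map [MQ], Liouville quantum gravity [BK] and Poisson roads [BCK]. Zamfirescu [Za] showed that on most convex surfaces most points, in the sense of category, are not inner points of shortest paths. Here the metric is continuously differentiable and as close as we wish to a given smooth one.

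**Outline of the proof.** In a jet chart, horizontal curves are graphs of jets of functions $y(x)$. We perturb the metric by waves of amplitude about $h^{1+\alpha}$ and period about $h$ in $y$. Their phases are chosen to stay nearly constant along horizontal curves for a time $h^{1/s}$. With independent random coefficients on intervals of that length, the waves change the length of a curve by roughly $h^{1+\alpha+1/(2s)}$. Moving the curve by $h$ costs only $h^2$. So for $\alpha<\alpha_s$ minimizers are pinned in a periodic array of wells.

A parity argument then divides the minimizers into $h^{-M}$ classes, each of which contracts to a tube of radius $h^N$. Here $M$ is fixed and $N$ is as large as we like. Across the tubes we erect a low wall with finitely many holes, which every minimizer must use. Inside a hole the conformal factor grows faster than quadratically away from a central arc, and this forces minimizers to merge with that arc. An induction over countably many such sieves gives the theorem.

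Several ingredients have precedents. Pinning in wells recalls the anti-integrable limit [AA] and the hyperbolicity of randomly forced minimizers [EKMS]. The exponent $\frac12$ appears in a one-dimensional instability example of Champagnat and Jabin [CJ]. The parity argument is Voronoi's reduction of lattice vectors modulo 2. Merging is proved by the energy method for dead cores [Di]. Ties between minimizers are broken in the spirit of Mañé [Ma].

**Organization of the paper.** Section 2 describes the setting and states the results. Section 3 constructs a sieve (Proposition 3.3) and deduces the theorems. Appendix A contains the estimates for the random waves and three elementary lemmata.

**Notation and conventions.** Arcs and sub-arcs are non-constant. For $y:J\to\mathbb R^d$ we write $jy=(y,y',\dots,y^{(s-1)})$. The values of $jy$ at the ends of $J$ are the *boundary jets* of $y$, and $|y|_{\partial J}$ is the sum of their norms. The $H^s(J)$-norm is $\|y\|_J$. A *$\mu$-minimizer* of a functional is a function whose value is within $\mu$ of the infimum over functions with the same boundary jets.

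On a manifold $Q$ we fix an auxiliary Riemannian distance and a locally finite partition of unity $\{\varphi_i\}$ with compact supports in charts. We put $\|V\|_\alpha=\sup|V|+\sup_i\|\varphi_iV\|_{C^{1,\alpha}}$, with Hölder quotients taken over distances at most 1. For a metric $g$ we write $g_V=e^{2V}g$.

## 2 Normal extremals on jet spaces

**Distributions of jet type.** Fix integers $s,d\ge1$, with $d=1$ if $s\ge2$. A smooth distribution $\mathcal D$ on a connected manifold $Q$ is of *jet type and step $s$* if $Q$ is covered by *jet charts*. These are coordinates $(x,z)$, with $x\in\mathbb R$ and $z=(z_0,\dots,z_{s-1})\in(\mathbb R^d)^s$, in which $\mathcal D$ is spanned by

$$X=\partial_x+\sum_{i=0}^{s-2}z_{i+1}\partial_{z_i}$$

and the components of $\partial_{z_{s-1}}$. For $s=1$ this means $\mathcal D=\mathrm TQ$ and $\dim Q\ge2$. By the normal forms of Darboux and Engel, $s=2$ gives all contact 3-manifolds and $s=3$ all Engel manifolds. For every $s\geq 2$ the model space $\mathbb R^{s+1}$ is a Carnot group, so it carries a smooth complete metric.

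The *graph* of $y$ is the horizontal curve $\Gamma_y(x)=(x,jy(x))$. Its length is $\int L[y]\,dx$, where

$$L[y]=L(\Gamma_y,y^{(s)}),\qquad L(q,u)=|X+u\cdot\partial_{z_{s-1}}|_g .$$

The Hessian $\partial_u^2L$ is positive definite. An *extremal of $L$* is a critical point of this integral with fixed boundary jets.

**Normal and abnormal extremals.** For $s\le2$ there are no abnormal arcs. For $s\ge3$ the line field spanned by $\partial_{z_{s-1}}$ does not depend on the chart, and the abnormal arcs are exactly those tangent to it (see [LS, PR]). We call these directions *characteristic*. Every other horizontal direction has $dx\neq0$ in some jet chart. For $s=1$ one permutes the coordinates, and for $s=2$ one uses the Legendre transformation.

For a $C^1$ metric, Hamilton's equations have a continuous right-hand side. The projections of their solutions with non-zero velocity are the *normal extremals*, and they are of class $C^2$. By the Pontryagin Maximum Principle, a minimizer that is not abnormal is a normal extremal when parametrized by length. We shall use the classical result in its uniform version.

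**Theorem 2.1** ([JR, Thm. 2.2]; see also [LS, ABB]). *Let $g$ be smooth. For every compact set of unit covectors there is $\varepsilon>0$ such that the corresponding normal extremals of length less than $\varepsilon$ are the unique minimizers between their end-points.*

The uniformity is visible in [JR]. Their $\varepsilon$ depends on the extremal only through the distance to the boundary of the chart and the constant of their Lemma 3.3. The latter is bounded below in terms of the norm of the covector.

A *compact family* is a set $\mathcal C$ of functions on a compact interval $I$ that is compact in $C^s(I)$, bounded in $C^{s,1}(I)$, and has its graphs in one jet chart. Using countably many charts, rational intervals, compact exhaustions and integer bounds, we fix a countable list of compact families with the following property. Near any inner point where its velocity is not characteristic, a regular horizontal $C^2$ curve is the graph of a member of a listed family.

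**Main results.** In the next three statements $\mathcal D$ is of jet type and step $s$, the SR metric $g$ is smooth and complete, and $0<\alpha<\alpha_s$.

**Theorem 2.2.** *For every $\eta>0$ there are a function $V\ge0$ with $\|V\|_\alpha<\eta$, of class $C^{1,\alpha'}$ for all $\alpha'<\alpha_s$, and a countable set $Z\subset Q$, such that for the metric $g_V$:*

1. *every minimizing arc that is not abnormal meets $Z$;*
2. *any two distinct points of $Z$ are joined by exactly one minimizing arc.*

**Corollary 2.3.** *Let $\mathcal G$ be the countable family of minimizers of $g_V$ joining points of $Z$, and let $F$ be their union.*

1. *If a minimizer $\gamma:[0,T]\to Q$ has no abnormal sub-arc, then for $0<a<b<T$ the arc $\gamma|_{[a,b]}$ is a sub-arc of a member of $\mathcal G$.*
2. *If $s\le2$, then $\operatorname{diam}B(q,r)<2r$ for all $q\notin F$ and all $r>0$.*
3. *If $s\ge3$, all sufficiently short injective abnormal arcs near any given point are minimizing.*

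*Proof.* For (1), both $\gamma|_{[0,a]}$ and $\gamma|_{[b,T]}$ meet $Z$. For (2), closed balls are compact, so a ball of diameter $2r$ is centred at the midpoint of a minimizer. Part (3) is Lemma A.3. ∎

No finite family can have property (1), because every open set contains non-abnormal minimizers.

Let $\mathcal X_\alpha$ be the closure of $C_c^\infty(Q)$ in the norm $\|\cdot\|_\alpha$.

**Theorem 2.4.** *For all $V$ in a residual subset of $\mathcal X_\alpha$, the metric $g_V$ has the following properties.*

1. *Hamilton's equations have a unique solution for every initial covector.*
2. *The inner points of minimizers at which the velocity is not characteristic form a set of Hausdorff dimension one.*
3. *For almost every initial covector, no sub-arc of the normal extremal is minimizing.*

## 3 The sieve construction

**Ridges.** Put $m=4s^2$ and $\beta=1-\frac{2s}{m+1}$, so that $\beta>\alpha_s$. Define $\rho(z)$ and $U(z)$ by $\rho(0)=0$ and

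$$\sum_{i=0}^{s-1}|z_i|^2\rho^{-2(m+s-i)}=1,\qquad U=\rho^{2m}.$$

Both functions are smooth off the origin and homogeneous under the dilations $z_i\mapsto t^{m+s-i}z_i$. For $0<\rho\le1$ we have

$$|z_i|\le\rho^{m+s-i},\qquad \rho^{m+s}\le|z|\le\rho^{m+1},\qquad |z|^2\le\rho^2U. \tag{3.1}$$

Homogeneity gives $|D^kU|\le C\rho^{2m-k(m+s)}$, and hence

$$|DU|\le C|z|^\beta,\qquad |D^2U|+|DU|^2/U\le C|z|^{\beta-1}. \tag{3.2}$$

**Lemma 3.1.** *Let $y_*$ be an extremal of a smooth metric $g$ over $T=[\xi-\ell,\xi+\ell]$. Let $\Gamma_y$, with $y\in C^s(T)$, be minimizing for a metric that equals $g_R$ on the set $\{x\in T,\ |z-jy_*(x)|\le\ell\}$. Suppose that $0\le R\le c_2U(z-jy_*(x))$ on this set, and that $w=y-y_*$ satisfies*

$$R(\Gamma_y)\ge c_1U(jw),\qquad \rho(jw)\le\ell^2,\qquad |w^{(s)}|\le c_2\quad\text{on }T.$$

*If $\ell\le\ell_0$, then $y=y_*$ on the middle half of $T$. The number $\ell_0>0$ depends only on $c_1$, $c_2$ and local bounds for $g$ and $y_*$.*

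*Proof.* For $\ell/2\le t\le\ell$ put

$$E(t)=\int_{\xi-t}^{\xi+t}U(jw)\,dx,\qquad \mu=\max_\pm\rho(jw(\xi\pm t))\le\ell^2.$$

On $[\xi-t,\xi+t]$ let $\tilde w$ vanish except on the two end intervals of length $\mu$. There let it be the polynomial of degree at most $2s-1$ joining the boundary jet of $w$ to the zero jet. By (3.1) and scaling, $|\tilde w^{(i)}|\le C\mu^{m+s-i}$ for $0\le i\le s$.

Compare the lengths of the graphs of $y_*+w$ and $y_*+\tilde w$, expanding $L$ around $y_*$. The first-order terms agree because $y_*$ is an extremal. Since $\partial_u^2L>0$, the remainder for $w$ is at least $-C|jw|^2\ge-C\ell^4U(jw)$. For $\tilde w$, the remainder and the contribution of $R$ are $O(\mu^{2m})$ and are supported on a set of measure $2\mu$. So for small $\ell$, minimality gives

$$E(t)\le C\mu^{2m+1}\le CE'(t)^{1+\frac1{2m}}.$$

If $E(\ell/2)>0$, then $E^{1/(2m+1)}$ has derivative at least $c>0$ on $[\ell/2,\ell]$. Thus $E(\ell)\ge(c\ell/2)^{2m+1}$. For small $\ell$ this contradicts $E(\ell)\le2\ell^{4m+1}$. ∎

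**Definition 3.2.** A graph $\Gamma_{y_*}$ over a compact interval is a *ridge* of a $C^1$ metric if:

- (r1) each of its sub-arcs is the only minimizer between its ends;
- (r2) near each of its inner points the metric has the form $g_R$, where $g$ is smooth, $y_*$ is an extremal of $g$, and $c_1U(z-jy_*)\le R\le c_2U(z-jy_*)$ for some $c_1,c_2>0$.

For a finite union $\Sigma$ of ridges put $d_\Sigma=\min(1,\operatorname{dist}(\cdot,\Sigma))$, with $d_\emptyset=1$. A *$\delta$-continuation* of the metric is its product with $e^{2R'}$, where $R'\in C^1$ and $0\le R'\le\delta d_\Sigma^2$.

By (3.1), the ridges in $\Sigma$ remain ridges of every continuation. Lemma 3.1, applied on a short interval, has the following consequence.

> **(T)** Every sub-arc of a ridge in $\Sigma$ has a $C^1$-neighbourhood in which each curve that is minimizing for some 1-continuation contains a sub-arc of that ridge.

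The main step is the following.

**Proposition 3.3.** *Let $g$ be a $C^1$ metric that is smooth on an open subset $\Omega$ of a jet chart. Let $\mathcal C$ be a compact family with graphs in $\Omega$, and let $0<\alpha<\alpha_s$. There is a compact set $K\subset\Omega$ such that for every $\eta>0$ one can find*

- *a function $V\ge0$ of class $C^{1,\beta}$, supported in $K$, with $\|V\|_\alpha<\eta$,*
- *a finite disjoint union $\Sigma\subset K$ of ridges of $g_V$, off which $V$ is smooth,*
- *a number $\delta>0$,*

*with the following property. If $y\in\mathcal C$ and $\Gamma_y$ is minimizing for a $\delta$-continuation of $g_V$, then $\Gamma_y$ contains a sub-arc of $\Sigma$.*

Its proof occupies the next five paragraphs. It uses a parameter $h\to0$. The constants $c,C>0$ and the symbols $O$, $o$ are uniform in $h$ and in the functions considered.

**The extended action.** Call a function on a subinterval of $I$ *admissible* if it is within $r_0$, in $C^s$, of the restriction of a member of $\mathcal C$. Choose $r_0>0$ and $\zeta\in C_c^\infty(\Omega)$, $0\le\zeta\le1$, so that $\zeta=1$ on a fixed neighbourhood of all admissible graphs. We take $K=\operatorname{supp}\zeta$.

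Without changing $L$ near the $s$-jets of admissible functions, extend it to all $(q,u)$ so that $L\ge c$, $\partial_u^2L\ge c$, and $\partial_qL$ and $D^2L$ are bounded. To do this, make the coefficients of $g$ constant outside a compact set, cut $L$ off for large $|u|$, and add a large multiple of a convex function of $u$ that vanishes on a large ball and grows quadratically.

Put $\mathcal A_J(y)=\int_JL[y]\,dx$. Sub-arcs of minimizers are minimizers, so we may shorten $I$. By Poincaré's inequality we may thus assume that for all intervals $J\subset I$,

$$c\|w\|_J^2-C|w|_{\partial J}^2\le D^2\mathcal A_J(y)(w,w)\le C\|w\|_J^2. \tag{3.3}$$

For $y\in\mathcal C$ let $\bar y$ be the unique minimizer of $\mathcal A_I$ with the boundary jets of $y$. We call the functions $\bar y$ *reference extremals*. By (3.3) they depend on their boundary jets in a Lipschitz way in $H^s$. By Lemma A.1 they are bounded in $C^{s,1}$. We shall use repeatedly that on bounded subsets of $C^{s,1}$, closeness in $H^s$ implies closeness in $C^s$.

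**Random waves.** Fix $\varepsilon>0$ with $(6s+12)\varepsilon<\min(1/s,\alpha_s-\alpha)$. Put

$$K_0=\lceil2sd/\varepsilon\rceil,\qquad M=4sd+1,\qquad n=\lceil2N/\varepsilon\rceil,$$

where the integer $N=N(s,d)$ is specified in (3.10) below. Let $\lambda=h^\varepsilon$ and $\kappa=c_0h^{1/s}$, with $c_0>0$ a small constant. Let $\tau\in[\lambda^{6s+8},2\lambda^{6s+8}]$ be an integer multiple of $\kappa$, and put

$$\sigma=(\kappa\tau)^{1/2},\qquad a=\lambda^{-2s-2}h^2/\sigma,\qquad b=a/\lambda.$$

Then $b\le C\lambda^{-5s-7}h^{1+\alpha_s}$, so for small $h$

$$b=o(h^{1+\alpha}),\qquad b\le\lambda^{s+1}h. \tag{3.4}$$

Divide $I$ into $(K_0+1)(2n+1)$ equal parts. We use the following terms.

- Each inner division point $p$ starts a *cluster* $[p,p+sd\lambda]$, containing the *nodes* $x_\nu=p+k\lambda$, $0\le k<sd$.
- Each node has a label $l(\nu)\in\{1,\dots,d\}$, and every label occurs $s$ times in each cluster. We write $w_\nu$ for the $l(\nu)$-th component of $w(x_\nu)$.
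- The *gaps* are the closures of the components of the complement of the clusters in $I$. A *span* is the convex hull of one or more consecutive gaps.
- The *blocks* are the $K_0+1$ disjoint spans consisting of $2n+1$ gaps each.

The number of nodes does not depend on $h$, and spans have length at least $c$.

Divide $[x_\nu,x_\nu+\tau]$ into cells $[t,t+\kappa]$. Fix a non-zero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. For complex coefficients $\omega_t$ with $|\omega_t|\le1/\lambda$, put

$$P_t(x,z)=\sum_{k<s}z_k^{l(\nu)}\frac{(t-x)^k}{k!},\qquad E_\nu=\sum_t\omega_t\,\chi\Big(\frac{x-t}\kappa\Big)e^{\mathrm iP_t/h},\qquad W=a\operatorname{Re}\sum_\nu E_\nu .$$

Then $|W|\le b$, and $|D^kW|\le Cbh^{-k}$ on bounded sets for $k\le2$. For a span $J$ define

$$\mathcal A^h_J(y)=\int_J(1+W(\Gamma_y))L[y]\,dx=\mathcal A_J(y)+\sum_{\nu\in J}B_\nu(y),\qquad B_\nu(y)=a\operatorname{Re}\int E_\nu(\Gamma_y)L[y]\,dx .$$

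The next lemma, proved in Appendix A, says that each $B_\nu$ acts as a cosine potential at the node $x_\nu$.

**Lemma 3.4.** *For small $h$ the coefficients $\omega_t$ can be chosen as follows. For every reference extremal $\bar y$ there are $A_\nu\ge0$ and $\phi_\nu\in[-\pi,\pi]$ such that:*

*(a) $A_\nu\ge\lambda^{-2s-1}$ for all but at most $K_0$ nodes. We call the nodes satisfying this bound* good *for $\bar y$.*

*(b) For every span $J$ containing $x_\nu$ and every $w\in H^s(J)$,*

$$B_\nu(\bar y+w)=-A_\nu h^2\cos(w_\nu/h-\phi_\nu)+O\big(\lambda^{s+1}h(\|w\|_J+\|w\|_J^2)\big).$$

*(c) If moreover $\|w\|_J=O(h\lambda^{-s})$, then for all $v\in H^s(J)$,*

$$D^2B_\nu(\bar y+w)(v,v)=-h^{-2}B_\nu(\bar y+w)\,v_\nu^2+O(\lambda)\|v\|_J^2 .$$

**Focusing of minimizers.** We first show that minimizers sit at the bottoms of the good wells.

**Lemma 3.5.** *Let $J$ be a span, $\bar y$ a reference extremal, and $y=\bar y+w$ an $h^2$-minimizer of $\mathcal A_J^h$. Then*

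$$\|w\|_J^2+h^2\sum_{\nu\in J}A_\nu\big(1-\cos(w_\nu/h-\phi_\nu)\big)\le C\big(h^2\lambda^{1-2s}+|w|_{\partial J}^2\big).$$

*Proof.* Choose $v$ with the boundary jets of $w$ and with $v_\nu=h\phi_\nu$ at all nodes of $J$. Using bumps of width $\lambda$ at the nodes, we can arrange that $\|v\|_J^2\le C(h^2\lambda^{1-2s}+|w|_{\partial J}^2)$. Since $D\mathcal A_J(\bar y)(w-v)=0$, inequality (3.3) gives

$$\mathcal A_J(\bar y+w)-\mathcal A_J(\bar y+v)\ge c\|w\|_J^2-C|w|_{\partial J}^2-C\|v\|_J^2 .$$

By Lemma 3.4(b),

$$B_\nu(\bar y+w)-B_\nu(\bar y+v)=A_\nu h^2\big(1-\cos(w_\nu/h-\phi_\nu)\big)+o(1)\big(h^2+\|w\|_J^2+\|v\|_J^2\big).$$

Add these relations and use $\mathcal A^h_J(\bar y+w)\le\mathcal A_J^h(\bar y+v)+h^2$. ∎

For a block $J$, let $\mathcal M(J)$ be the set of minimizers $y$ of $\mathcal A_J^h$, each for its own boundary jets, that satisfy two conditions:

- $y$ is within $r_0/2$, in $C^s(J)$, of a member of $\mathcal C$;
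- $\|y-\bar y\|_J\le h\lambda^{-s}$ for some reference extremal $\bar y$ for which all nodes of $J$ are good.

Put $r=h^N$.

**Lemma 3.6.** *Let $G$ be the central gap of a block $J$. For small $h$, a subset of $\mathcal M(J)$ whose members are pairwise at distance at least $r$ in $\|\cdot\|_G$ has at most $h^{-M}$ elements.*

*Proof.* Partition $\mathcal M(J)$ into at most $Ch^{-4sd}\le h^{-M}$ classes, so that the difference $v$ of two members $y$, $y+v$ of one class satisfies

$$|v|_{\partial J}\le h^2,\qquad \operatorname{dist}(v_\nu/h,\,4\pi\mathbb Z)\le\tfrac1{10}\quad\text{for all }\nu\in J. \tag{3.5}$$

It suffices to show that $\|v\|_G<r$.

Let $\bar y$ be a reference extremal associated with $y$. Apply Lemma 3.5 to $y$ and to $y+v$, both with this $\bar y$. It shows that the whole segment $y+tv$, $0\le t\le1$, is within $O(h\lambda^{-s})$ of $\bar y$. It also shows that the phases $\theta_\nu=(y-\bar y)_\nu/h-\phi_\nu$ satisfy $1-\cos\theta_\nu\le C\lambda$.

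For a span $J'\subset J$ put

$$\Delta_{J'}=\mathcal A^h_{J'}(y)+\mathcal A^h_{J'}(y+v)-2\mathcal A^h_{J'}(y+v/2).$$

Choose $f$ supported in the end gaps of $J'$, with the boundary jets of $v/2$ and with $\|f\|_{J'}\le C|v|_{\partial J'}$. Then $y+v/2-f$ competes with $y$, and $y+v/2+f$ competes with $y+v$. Adding $\pm f$ does not affect any $B_\nu$. Hence (3.3) gives

$$\Delta_{J'}\le C|v|_{\partial J'}^2. \tag{3.6}$$

By (3.5), the phases of $y$, $y+v/2$ and $y+v$ are congruent modulo $2\pi$ to three equally spaced points of $[-\frac15,\frac15]$. This is why we classified modulo $4\pi$. The function $-\cos$ is convex on that interval, so Lemma 3.4(b) and (3.3) give

$$\Delta_J\ge c\|v\|_J^2-C|v|_{\partial J}^2-C\lambda h^2 .$$

Together with (3.5) and (3.6), this yields $\|v\|_J=o(h)$.

Consequently all phases along the segment $y+tv$ are within $o(1)$ of $2\pi\mathbb Z$, and so $B_\nu(y+tv)\le-\frac12\lambda^{-2s-1}h^2$. Now write

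$$\Delta_{J'}=\int_0^1\min(t,1-t)\,D^2\mathcal A^h_{J'}(y+tv)(v,v)\,dt .$$

Lemma 3.4(c), (3.3) and (3.6) give, for every span $J'\subset J$,

$$\|v\|_{J'}^2+\lambda^{-2s-1}\sum_{\nu\in J'}v_\nu^2\le C|v|_{\partial J'}^2. \tag{3.7}$$

Each component of $v$ is sampled at $s$ nodes of each cluster $S$. Polynomial interpolation and scaling therefore give

$$\sup_S|jv|^2\le C\lambda^{2-2s}\sum_{\nu\in S}v_\nu^2+C\lambda\int_S|v^{(s)}|^2dx. \tag{3.8}$$

Let $G=J_0\subset J_1\subset\dots\subset J_n=J$ be the spans with $1,3,\dots,2n+1$ gaps centred at $G$. The ends of $J_{k-1}$ belong to clusters contained in $J_k$. So (3.7) and (3.8) imply

$$|v|_{\partial J_{k-1}}^2\le C\lambda\,|v|_{\partial J_k}^2. \tag{3.9}$$

Iterating, and using (3.7) once more on $G$, we get $\|v\|_G^2\le C\lambda^nh^4<r^2$. ∎

**Construction of the walls.** Put $\ell=h^{2M+1}$ and define $\rho_0$ by $(2\rho_0)^{m+1}=r\ell^{2s}/3$. We fix $N$ so large that for small $h$

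$$r^{\beta-\alpha_s}\le\ell^3,\qquad\rho_0\le\ell^{13s}. \tag{3.10}$$

Note that $r^2=C\ell^{-4s}\rho_0^{2m+2}$ and $r\le h^3$.

For a block $J$ with central gap $G$, choose a maximal subset $\{y_k\}$ of $\mathcal M(J)$ as in Lemma 3.6. If it is empty, the block gets no wall. Over $G$ the $y_k$ are extremals of $L$. By Lemma A.2, for $k\ne k'$ the set $\{|y_k-y_{k'}|\le r\ell^{2s}\}$ in $G$ is covered by at most $C$ intervals of total length $C\ell$. There are at most $h^{-2M}$ pairs, and $h^{-2M}\ell\to0$. So the middle third of $G$ contains an interval $T=[\xi-\ell,\xi+\ell]$ on which $|y_k-y_{k'}|>r\ell^{2s}$ for all $k\ne k'$. By (3.1), the *holes*

$$H_k=\{x\in T,\ \rho(z-jy_k(x))\le2\rho_0\}$$

are pairwise disjoint.

Take a smooth non-decreasing function $\psi$ on $[0,\infty)$ with $\psi(t)=t$ for $t\le1$, $\psi(t)=2$ for $t\ge3$, and $\psi(t)\le t$. Take a smooth $\vartheta:\mathbb R\to[0,1]$ that is positive exactly on $(-1,1)$ and equals 1 on $[-\frac12,\frac12]$. The *wall* of the block is

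$$\zeta\cdot\vartheta\Big(\frac{x-\xi}\ell\Big)\Psi,\qquad\text{where }\ \Psi=\rho_0^{2m}\,\psi\Big(\rho_0^{-2m}\min_kU(z-jy_k(x))\Big).$$

The function $\Psi$ is at most $r$ and is constant outside the holes. In $H_k$ it satisfies $|D^i\Psi|\le C|z-jy_k|^{1+\beta-i}$ for $i=1,2$, by (3.2). Hence $D\Psi$ is $\beta$-Hölder with a bounded constant, and $|D\Psi|\le Cr^\beta$. By interpolation, the wall has $\|\cdot\|_\alpha$-norm at most $C\ell^{-2}r^{\beta-\alpha}\le C\ell$.

We now define

$$V=\zeta\log\frac{1+W}{1-b}+(\text{the sum of the walls}),\qquad\delta=r^2,$$

and let $\Sigma$ be the union, over all blocks, of the graphs of the $y_k|_T$. Then $V\ge0$ is of class $C^{1,\beta}$ and smooth off $\Sigma$. By (3.4), $\|V\|_\alpha\to0$ as $h\to0$.

The arcs in $\Sigma$ satisfy (r2) by construction. They have length $O(\ell)$, and by Lemma A.1 they are normal extremals of $g$ with covectors in a fixed compact set. By Theorem 2.1, their sub-arcs are unique minimizers for $g$ when $h$ is small. On a neighbourhood of $\Sigma$ of fixed size we have $V\ge-\log(1-b)$, with equality on $\Sigma$. So (r1) holds for $g_V$.

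**Proof of Proposition 3.3.** Consider a $\delta$-continuation with factor $e^{2R'}$, and let $R$ be the sum of $R'$ and the walls. Thus $0\le R\le2r$. Suppose that $y\in\mathcal C$ has a minimizing graph. The length of the graph of an admissible $f$ is $(1-b)^{-1}\int e^R(1+W)L[f]\,dx$. Hence, if $f$ is admissible and has the boundary jets of $y$ on a span $J$, then

$$\mathcal A^h_J(y)+c\int_JR(\Gamma_y)\,dx\le\mathcal A_J^h(f)+C\int_JR(\Gamma_f)\,dx. \tag{3.11}$$

*Step 1: finding a good block.* For a fixed small $t>0$ the function $f=y+t(\bar y-y)$ is admissible. By convexity, $\mathcal A_I(f)\le\mathcal A_I(y)-ct\|y-\bar y\|_I^2$. So (3.11) gives $\|y-\bar y\|_I^2\le C(b+r)=o(1)$.

For a span $J$, let $\hat y_J$ be a minimizer of $\mathcal A^h_J$ with the boundary jets of $y$. Lemma 3.5 gives $\|\hat y_J-\bar y\|_J=o(1)$. By Lemma A.1, $\hat y_J$ is therefore within $o(1)$ of $y$ in $C^s$, and in particular it is admissible.

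Taking $f=\hat y_I$ in (3.11), we see that $y$ is an $h^2$-minimizer of $\mathcal A^h_I$. Lemma 3.5 now gives $\|y-\bar y\|_I^2\le Ch^2\lambda^{1-2s}$. One of the $K_0+1$ blocks, say $J$, contains only good nodes for $\bar y$. Lemma 3.5, applied on $J$, shows that $\hat y:=\hat y_J$ belongs to $\mathcal M(J)$.

*Step 2: finding a hole.* By maximality, $\|\hat y-y_{k'}\|_G<r$ for some $k'$. Let $f$ be obtained from $\hat y$ by adding the product of $y_{k'}-\hat y$ with a cut-off supported in $G$ and equal to 1 on its middle third. This $f$ is admissible, and the wall vanishes on its graph. Since $\hat y$ is an extremal over $G$, we have $\mathcal A_J^h(f)\le\mathcal A^h_J(\hat y)+Cr^2$. Thus (3.11) shows that $y$ is a $Cr^2$-minimizer of $\mathcal A^h_J$ and that

$$\int_JR(\Gamma_y)\,dx\le Cr^2 .$$

In particular, by (3.3), the minimizer $\tilde y$ of $\mathcal A_G$ with the boundary jets of $y$ satisfies $\|y-\tilde y\|_G\le Cr$.

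Let $T'$ be the middle half of $T$. Let $\mathcal B$ be the set of $x\in T'$ at which $\rho(jy-jy_k)>\rho_0/2$ for all $k$. On $\mathcal B$ we have $R(\Gamma_y)\ge(\rho_0/2)^{2m}$, so by (3.10)

$$|\mathcal B|\le Cr^2\rho_0^{-2m}=C\ell^{-4s}\rho_0^2=o(\rho_0).$$

There are at most $h^{-M}$ holes. So for some $k$ we have $\rho(jy-jy_k)\le\rho_0/2$ on a subset of $T'$ of measure at least $\ell^2$. On this subset $|\tilde y-y_k|\le Cr$, and Lemma A.2 gives $\|\tilde y-y_k\|_G\le Cr\ell^{-4s}$. Therefore $w=y-y_k$ satisfies

$$\|w\|_G^2\le C\ell^{-12s}\rho_0^{2m+2}=o(\rho_0^{2m+1}). \tag{3.12}$$

*Step 3: merging.* Suppose that $x_0\in T'$ and $\rho(jw(x_0))\le\rho_0/2$. Taylor's formula, (3.1) and (3.12) give

$$|w^{(i)}(x)|\le3(\rho_0/2)^{m+s-i}\qquad\text{for }|x-x_0|\le\rho_0/2,\ i<s.$$

Since $9s\cdot4^{-m-1}<1$, this implies $\rho(jw(x))\le\rho_0$ for these $x$. The holes are disjoint, so at those of these points that lie in $T'\setminus\mathcal B$ we again have $\rho(jw)\le\rho_0/2$. As $|\mathcal B|=o(\rho_0)$, we can repeat the argument in steps of at least $\rho_0/4$ in both directions. Thus $\rho(jw)\le\rho_0$ on all of $T'$.

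It follows that $R(\Gamma_y)\ge U(jw)$ on $T'$. Also $R\le CU(z-jy_k)$ near the ridge, by $\psi(t)\le t$ and (3.1). Lemma 3.1, applied on $T'$ with the smooth metric $(1-b)^{-2}g$, shows that $y=y_k$ on the middle half of $T'$ when $h$ is small. ∎

**Proof of Theorem 2.2.** Choose exponents $\alpha=\alpha^{(1)}\le\alpha^{(2)}\le\dots<\alpha_s$ tending to $\alpha_s$. Start with $g_0=g$, $\Sigma_0=\emptyset$ and $\delta_0=1$. We construct metrics $g_k=e^{2V_k}g_{k-1}$, numbers $0<\delta_k\le\delta_{k-1}$, and finite disjoint unions $\Sigma_k\supset\Sigma_{k-1}$ of ridges of $g_k$, off which $g_k$ is smooth. Each $V_k$ will be of class $C^{1,\beta}$, with compact support disjoint from $\Sigma_{k-1}$, and will satisfy

$$0\le V_k\le2^{-k}\delta_{k-1}d_{\Sigma_{k-1}}^2,\qquad\|V_k\|_{\alpha^{(k)}}\le2^{-k-1}\eta. \tag{3.13}$$

In both operations below, a compact set containing the support is fixed before the size of $V_k$ is chosen. So (3.13) can always be met. Then $V=\sum V_k$ has the required regularity and norm, and $g_V$ is a $\delta_k$-continuation of $(g_k,\Sigma_k)$ for every $k$. Whenever a ridge is created, we add a countable dense subset of it to $Z$.

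*Operation A: treating a listed family $\mathcal C$.* Let $\Sigma$ be the current union of ridges. If $y\in\mathcal C$ and $\Gamma_y\subset\Sigma$, then (T) applies to a neighbourhood of $y$. Otherwise $y$ has a closed neighbourhood in $\mathcal C$ whose graphs over some subinterval avoid $\Sigma$. Finitely many neighbourhoods of these two kinds cover $\mathcal C$.

Shrink the finitely many subintervals until they are pairwise disjoint. The restricted families then have their graphs in pairwise disjoint open sets that miss $\Sigma$. Apply Proposition 3.3 in each of these sets in turn. As a result, every member of $\mathcal C$ whose graph is minimizing for $g_V$ contains a sub-arc of a ridge, and so meets $Z$.

*Operation B: treating distinct points $p,p'\in Z$ and an integer $i\geq1$.* The current metric $g_{k-1}$ is complete, so there is a minimizer $\gamma_0$ from $p$ to $p'$.

No other minimizer $\gamma$ from $p$ to $p'$ is contained in $\gamma_0\cup\Sigma_{k-1}$. Otherwise the closure of a component of $\gamma\setminus\gamma_0$ would be a sub-arc of one ridge, with both ends on $\gamma_0$. By (r1) it would then coincide with a sub-arc of $\gamma_0$, which is absurd.

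The minimizers from $p$ to $p'$ at Hausdorff distance at least $1/i$ from $\gamma_0$ form a compact set. Hence there is a smooth $f\ge0$, with compact support disjoint from $\gamma_0\cup\Sigma_{k-1}$, that is positive somewhere on each of them. Let $V_k$ be a small positive multiple of $f$. All minimizers of $g_k$ from $p$ to $p'$ are then at distance less than $1/i$ from $\gamma_0$. Limits of minimizers under uniform convergence of conformal factors are minimizers. So the same holds for all $\delta_k$-continuations if $\delta_k$ is small.

Only countably many tasks arise, and each takes finitely many steps. We schedule them so that each is eventually performed. A non-abnormal minimizer of $g_V$ is of class $C^2$ and has a non-characteristic velocity somewhere. It therefore contains the graph of a member of a listed family, and Operation A gives (1). Operation B, with $i\to\infty$, gives (2). ∎

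**Proof of Theorem 2.4.** The function built in Theorem 2.2 belongs to $\mathcal X_\alpha$, being a convergent sum of compactly supported $C^{1,\beta}$ functions. Applying that theorem to $g_{V_0}$ with $V_0\in C_c^\infty(Q)$, we see that its conclusions (1) and (2) hold for a dense set of $V\in\mathcal X_\alpha$.

Fix a listed family $\mathcal C$ on $I$ and a closed rational interval $I'$ in the interior of $I$. Let $S(V)\subset C^s(I')$ consist of the restrictions of those $y\in\mathcal C$ whose graphs are minimizing for $g_V$. This set is compact and depends upper semicontinuously on $V$. For $V$ in the dense set above it is countable. Indeed, $\Gamma_y$ meets $Z$ on both sides of $I'$, and these two points determine $y|_{I'}$.

Hence, for each $i$, the set of $V$ for which $S(V)$ can be covered by finitely many open balls of radii $r_j$ with $\sum r_j^{1/i}<1/i$ is open and dense. So for a residual set of $V$ all the sets $S(V)$ have Hausdorff dimension zero, and the union of the corresponding graphs has dimension at most one. This proves (2), since the set in (2) contains arcs.

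For (1) we use Orlicz's argument [Or]. Solutions of Hamilton's equations have constant speed and satisfy $|\dot p|\le C|p|$ over compact sets. By completeness they stay in compact sets for bounded times, locally uniformly in $V$. Exhaust $\mathrm T^*Q$ by compact sets $K_i$. Consider the $V$ for which any two solutions with a common initial point in $K_i$ stay at distance less than $1/i$ on $[-i,i]$. By the Arzelà–Ascoli theorem this set is open, and it contains $C_c^\infty(Q)$. Intersecting over $i$ gives (1).

When (1) holds, the flow is a locally uniform limit of smooth Hamiltonian flows, and so it preserves the Liouville measure. The covectors that lie over the set in (2), or have characteristic or zero velocity, form a null set. Almost every orbit avoids this set at all rational times, and such an orbit has no minimizing sub-arc. This proves (3). ∎

## A Technical results

**Regularity of minimizers.**

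**Lemma A.1.** *Minimizers of $\mathcal A_J$ or $\mathcal A_J^h$ on a span $J$ exist for all boundary jets. If the boundary jets lie in a fixed bounded set, the minimizers are bounded in $C^{s,1}(J)$ uniformly in $h$. Over a gap, each of their derivatives is uniformly bounded, and they solve a fixed smooth equation $y^{(2s)}=\Phi(x,y,\dots,y^{(2s-1)})$.*

*Proof.* The integrand $\Lambda$, equal to $L$ or $(1+W)L$, is uniformly convex in $u$ and has quadratic growth. This gives existence and a bound in $H^s$. By (3.4), $W$ and $DW$ are bounded on bounded sets.

The integrated Euler–Lagrange equation expresses $\partial_u\Lambda$ along $y$ as a polynomial of degree less than $s$ plus iterated integrals of the functions $\partial_{z_i}\Lambda$. These functions are bounded in $L^1$, and $\partial_u\Lambda$ is bounded in $L^2$. So the polynomial is bounded, hence $\partial_u\Lambda$ is bounded, and hence so is $y^{(s)}$. Then the $\partial_{z_i}\Lambda$ are bounded, so $\partial_u\Lambda$ and $y^{(s)}$ are uniformly Lipschitz. Over a gap $\Lambda=L$, and the same identity gives all higher derivatives by induction. ∎

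Where $L$ is the length Lagrangian of $g$, the momenta of such a solution are smooth functions of $(x,y,\dots,y^{(2s-1)})$. They form the covector of the corresponding normal extremal.

**Lemma A.2.** *Let $v\neq0$ be the difference of two such solutions over a gap $G$. For $t>0$, the set $\{|v|\le t\|v\|_G\}$ is covered by at most $C$ intervals of total length at most $Ct^{1/(2s)}$.*

*Proof.* The function $v$ solves a linear system of order $2s$ with bounded coefficients. By Grönwall's inequality, the values of $|(v,\dots,v^{(2s-1)})|$ at different points of $G$ are comparable, and they are at least $c\|v\|_G$. So $G$ splits into at most $C$ intervals, on each of which some component of some $v^{(i)}$, $i<2s$, has modulus at least $c\|v\|_G$.

Now use the classical sublevel estimate. If $i\ge1$ and $|f^{(i)}|\ge1$ on an interval, then $\{|f|\le t\}$ consists of at most $C_i$ intervals of total length at most $C_it^{1/i}$. If $i=0$, the set in question is empty for $t<c$. For $t\ge c$ the claim is trivial. ∎

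**A proof of Lemma 3.4.** For $w\in H^s(J)$, let $P[w]$ be the function on $[x_\nu,x_\nu+\tau]$ equal to $P_t(\Gamma_w)$ on each cell $[t,t+\kappa)$. It is linear in $w$ and satisfies

$$P[w](t)=w^{l(\nu)}(t),\qquad\frac d{dx}P[w]=\big(w^{l(\nu)}\big)^{(s)}(x)\,\frac{(t-x)^{s-1}}{(s-1)!}\quad\text{inside the cell}. \tag{A.1}$$

Therefore its total variation, including the jumps, obeys

$$\operatorname{Var}P[w]\le C\int_{x_\nu}^{x_\nu+\tau}\big(|w'|+|w^{(s)}|\big)\,dx\le C\tau^{1/2}\|w\|_J. \tag{A.2}$$

Also by (A.1), for a reference extremal the phase $P[\bar y]/h$ varies by at most $Cc_0^s$ on a cell. We choose $c_0$ so that this is at most 1.

*Choice of the coefficients.* Let the $\omega_t$ be independent standard complex Gaussian variables, and put $Z_\nu(\bar y)=\int E_\nu(\Gamma_{\bar y})L[\bar y]\,dx$. Choose an $h^2$-net in $H^s(I)$ of at most $Ch^{-4sd}$ reference extremals.

For a fixed $\bar y$, the integral of $E_\nu(\Gamma_{\bar y})$ over any union of cells is Gaussian with variance at most $\sigma^2$. The variables $Z_\nu(\bar y)$ are independent Gaussians. Their variances are at least $c\sigma^2$, because $L\ge c$ and the phase varies by at most 1 on each cell. Hence $|Z_\nu(\bar y)|<2\lambda\sigma$ has probability at most $C\lambda^2$. The probability that this happens at more than $K_0$ nodes for some point of the net is at most $Ch^{-4sd}\lambda^{2K_0+2}=o(1)$.

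A standard complex Gaussian exceeds $1/\lambda$ in modulus with probability $e^{-1/\lambda^2}$, which beats every power of $h$. So with probability tending to one we also have $|\omega_t|\le1/\lambda$ for all cells, and all integrals of $E_\nu(\Gamma_{\bar y})$ over initial unions of cells are at most $\sigma/\lambda$ on the net.

Passing from a point of the net to a reference extremal within $h^2$ of it changes these integrals, and $Z_\nu$, by at most $Ch/\lambda$. This is $o(\lambda\sigma)$ by the choice of $\varepsilon$. We can therefore fix the $\omega_t$ so that, for every reference extremal,

$$\sup_x\Big|\int_{x_\nu}^xE_\nu(\Gamma_{\bar y})\Big|\le C\sigma/\lambda\quad\text{for all }\nu,\qquad|Z_\nu(\bar y)|\ge\lambda\sigma\quad\text{for all but at most }K_0\text{ nodes}.$$

Define $A_\nu$ and $\phi_\nu$ by $aZ_\nu(\bar y)=-A_\nu h^2e^{-\mathrm i\phi_\nu}$. Then (a) holds. Integration by parts gives, for any $f$ of bounded variation with $f(x_\nu)=0$,

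$$a\Big|\int E_\nu(\Gamma_{\bar y})f\,dx\Big|\le Ca\sigma\lambda^{-1}\operatorname{Var}f\le C\lambda^{s+1}h^2\tau^{-1/2}\operatorname{Var}f. \tag{A.3}$$

*Proof of (b).* For $y=\bar y+w$ we have $E_\nu(\Gamma_y)=E_\nu(\Gamma_{\bar y})e^{\mathrm iP[w]/h}$. Replacing $L[y]$ by $L[\bar y]$ in $B_\nu(y)$ causes an error of at most $Cb(\|w\|_J+\|w\|_J^2)$, which is allowed by (3.4). It remains to apply (A.3) to

$$f=\big(e^{\mathrm iP[w]/h}-e^{\mathrm iw_\nu/h}\big)L[\bar y].$$

Since $L[\bar y]$ is uniformly Lipschitz, (A.2) gives $\operatorname{Var}f\le C\tau^{1/2}\|w\|_J/h$.

*Proof of (c).* In $D^2B_\nu(y)(v,v)$, the terms in which $L$ is differentiated are $O(b/h)\|v\|_J^2=O(\lambda)\|v\|_J^2$. The remaining term is

$$-h^{-2}a\operatorname{Re}\int E_\nu(\Gamma_y)P[v]^2L[y]\,dx=-h^{-2}B_\nu(y)v_\nu^2-h^{-2}a\operatorname{Re}\int E_\nu(\Gamma_y)\big(P[v]^2-v_\nu^2\big)L[y]\,dx .$$

In the last integral, replacing $L[y]$ by $L[\bar y]$ causes an error of at most $Ch^{-2}b\|w\|_J\|v\|_J^2=O(\lambda)\|v\|_J^2$. Then apply (A.3) to

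$$f=e^{\mathrm iP[w]/h}\big(P[v]^2-v_\nu^2\big)L[\bar y].$$

By (A.2) and $\tau^{1/2}\|w\|_J/h=o(1)$, we have $\operatorname{Var}f\le C\tau^{1/2}\|v\|_J^2$. ∎

**Abnormal arcs.** The following adapts the argument of Liu and Sussmann [LS] to $C^1$ metrics.

**Lemma A.3.** *Let $s\ge3$ and let $g$ be of class $C^1$. Then all sufficiently short injective characteristic arcs near a given point are minimizing.*

*Proof.* Write $v=z_{s-1}$. We may assume that along the arc $x=0$ and $v$ increases by $T>0$. Take a competitor that is no longer than the arc. Parametrize it by the Euclidean length $t\in[0,T_1]$ of its projection to the $(x,v)$-plane. Then $T\le T_1\le CT$. Let $\mu=\max|x|$.

The coordinate $z_{s-3}$ returns to its initial value, so

$$0=\int z_{s-2}\,dx=-\int xv\,dx=\tfrac12\int x^2\,dv.$$

As $x$ is 1-Lipschitz and vanishes at both ends,

$$\tfrac23\mu^3\le\int x^2\,dt=\int x^2(1-\dot v)\,dt\le\mu^2(T_1-T).$$

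Thus $\mu\le\frac32(T_1-T)$. Integration by parts in $dz_i=z_{i+1}dx$ shows that $z_0,\dots,z_{s-2}$ stay within $C\mu$ of their initial values. Freezing these coordinates and $x$ in the metric therefore changes the length by at most $C\mu T$.

The frozen norm of the velocity is at least $p_1(v)\dot x+p_2(v)\dot v+c(1-\dot v)$, where $(p_1,p_2)$ is the differential of that norm at the vector $(0,1)$. Here $\int p_2(v)\,dv$ is the length of the arc, and $\int p_1(v)\,dx=-\int xp_1'(v)\,dv=O(\mu T)$. So the length of the competitor exceeds that of the arc by at least $(c-CT)(T_1-T)$, which is non-negative for small $T$. ∎

## References

[AA] S. Aubry, G. Abramovici, *Chaotic trajectories in the standard map. The concept of anti-integrability*, Physica D 43 (1990).

[ABB] A. Agrachev, D. Barilari, U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*, Cambridge University Press, 2020.

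[BCK] G. Blanc, N. Curien, J. Kahn, *Geodesics in planar Poisson roads random metric*, arXiv:2407.07887.

[BK] M. Bhatia, K. Kavvadias, *Strong confluence of geodesics in Liouville quantum gravity*, arXiv:2512.09219.

[CJ] N. Champagnat, P.-E. Jabin, *Well-posedness in any dimension for Hamiltonian flows with non BV force terms*, arXiv:0904.1119.

[Di] J. I. Díaz, *Nonlinear Partial Differential Equations and Free Boundaries, Vol. I*, Pitman, 1985.

[DS] M. Di Marco, G. Somma, *Diameter rigidity and sharp regularity threshold for Riemannian metrics*, arXiv:2612.37428.

[EKMS] W. E, K. Khanin, A. Mazel, Ya. Sinai, *Invariant measures for Burgers equation with stochastic forcing*, Ann. of Math. 151 (2000).

[HW] P. Hartman, A. Wintner, *On the problems of geodesics in the small*, Amer. J. Math. 73 (1951).

[JR] M. Jóźwikowski, W. Respondek, *Why are normal sub-Riemannian extremals locally minimizing?*, arXiv:1610.09738.

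[LS] W. Liu, H. J. Sussmann, *Shortest paths for sub-Riemannian metrics on rank-two distributions*, Mem. Amer. Math. Soc. 118 (1995).

[Ma] R. Mañé, *Generic properties and problems of minimizing measures of Lagrangian systems*, Nonlinearity 9 (1996).

[MQ] J. Miller, W. Qian, *Geodesics in the Brownian map: Strong confluence and geometric structure*, arXiv:2008.02242.

[Or] W. Orlicz, *Zur Theorie der Differentialgleichung $y'=f(x,y)$*, Bull. Acad. Polon. Sci. Sér. A (1932).

[PR] W. Pasillas-Lépine, W. Respondek, *On the geometry of Goursat structures*, ESAIM Control Optim. Calc. Var. 6 (2001).

[SS] C. Sämann, R. Steinbauer, *On geodesics in low regularity*, arXiv:1710.10887.

[Za] T. Zamfirescu, *Many endpoints and few interior points of geodesics*, Invent. Math. 69 (1982).
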